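# SMOOTHING IMPLICIT PROGRAMMING FOR STOCHASTIC MATHEMATICAL PROGRAMS WITH P₀ COMPLEMENTARITY CONSTRAINTS: STATIONARY LIMITS AND A SHARP SAMPLE-SIZE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract** For lower-level wait-and-see problems with finitely many outcomes and linear P₀ complementarity constraints, Lin, Chen and Fukushima proved that limits of their smoothing implicit programming method are C-stationary under the MPEC-LICQ, and B-stationary if strict complementarity also holds. We extend this theorem to smooth nonlinear P₀-functions and to finite mixtures of atoms and continuous, compactly supported densities, which are sampled. For a continuous component we require nonempty bounded lower-level solution sets and a rank condition that full-dimensional additive noise satisfies automatically. Its lower-level solution may be nonunique, may jump, and may violate strict complementarity.

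Let the sample size $T$ and the regularization parameter $\epsilon$ satisfy $T\epsilon^\kappa/\log T\to\infty$. Here $\kappa$ is the lower-level dimension $m$ in general, $m-1$ for linear constraints with $m\ge2$, and $1$ for monotone constraints. Under a qualification on the atoms and the upper-level constraints that is weaker than the MPEC-LICQ, the limits are almost surely C-stationary. They are B-stationary if the atoms, if any, are strictly complementary. The growth condition is necessary in the worst case in all three classes. For the linear class we prove this when the smoothing parameter is at most $\epsilon^{(m-1)/2}$.

**Key words.** stochastic mathematical program with equilibrium constraints, implicit programming, P₀-function, wait-and-see, sample average approximation, stationarity, convergence.

## 1. Introduction.

In a stochastic mathematical program with equilibrium constraints (SMPEC) of the lower-level wait-and-see type, a decision $x\in\Re^n$ is fixed first, and a response $y\in\Re^m$ follows once the random data are known. We study the model

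$$
\begin{array}{ll}
\text{minimize} & \displaystyle\sum_{\ell=1}^L p_\ell\,E\big[f_\ell(x,y_\ell(\xi_\ell),\xi_\ell)\big]\\
\text{subject to} & g(x)\le0,\quad h(x)=0,\\
& 0\le y_\ell(\xi_\ell)\ \perp\ F_\ell(x,y_\ell(\xi_\ell),\xi_\ell)\ge0\ \text{ almost surely},\quad \ell=1,\dots,L,
\end{array}\tag{1}
$$

where $p_\ell>0$ is the probability of scenario $\ell$ and $y_\ell(\cdot)$ is measurable. There are two kinds of scenarios. In an *atom*, $\xi_\ell$ is constant and is omitted from the notation. In a *continuous* scenario, $\xi_\ell$ has a continuous density $\rho_\ell$ on $\Re^{d_\ell}$ with compact support. The dimension $d_\ell$ may be smaller than $m$.

Lin et al. (2003) treated the case in which every scenario is an atom and $F_\ell=N_\ell x+M_\ell y+q_\ell$ with a P₀-matrix $M_\ell$; see also Lin et al. (2009). Their method, SIP-I, regularizes and smooths the complementarity constraints and then eliminates $y_\ell$. By their Theorem 4, an accumulation point of stationary points of the subproblems is C-stationary if the MPEC linear independence constraint qualification (MPEC-LICQ) holds there. It is B-stationary if every scenario is also strictly complementary.

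Later work on general distributions mostly assumes a unique response that is Lipschitz continuous in $x$; see Xu and Meng (2007), Shapiro and Xu (2008), and Cui et al. (2023). Ebrahimi et al. (2025) name the merely monotone case as a direction for future work. The closest work to ours is that of Meng and Xu (2006), who combine regularization with sampling for P₀ constraints and study generalized stationary points. For monotone linear constraints, Chen et al. (2015) prove convergence of optimal solutions of regularized sample approximations, and Jiang and Chen (2023) also treat block coordinatewise stationarity. Solla and Royset (2026) analyze a related regularization of deterministic convex lower levels.

We know of no earlier theorem that gives stationarity for the true expected objective under general P₀ constraints whose solution jumps. The next example shows the difficulty.

EXAMPLE 1 A seller announces a price $x$. A customer with valuation $\xi>0$, of density $\rho$, buys the amount $y[1]\in[0,1]$ that maximizes $(\xi-x)y[1]$. The customer's optimality conditions form the monotone problem

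$$0\le y[1]\perp x-\xi+y[2]\ge0,\qquad 0\le y[2]\perp 1-y[1]\ge0 .$$

The seller minimizes $\theta(x)=E[-x\,y[1]]=-x\,\mathrm{Prob}(\xi>x)$, and

$$\theta'(x)=-\mathrm{Prob}(\xi>x)+x\rho(x).$$

Averaging the derivatives of the individual outcomes gives only the first term. The second comes from the single outcome $\xi=x$, where the response is not unique.

If the distribution is replaced by finitely many sampled valuations, then each of them is a locally optimal price. So the B-stationary points of the discretized problems become dense in the support, and a theorem for a fixed finite sample says nothing about stationarity for $\theta$.

We therefore increase the sample size and decrease the regularization together, and obtain three results.

- If a continuous scenario has nonempty bounded solution sets and satisfies a rank condition (Definition 2), its expected cost is continuously differentiable. The gradients of the smoothed costs converge to its gradient, including the contribution of the jumps (Theorem 1).
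- Under these conditions and $T\epsilon^\kappa/\log T\to\infty$, Theorem 4 of Lin et al. extends to (1). Strict complementarity is needed only for the atoms, and the MPEC-LICQ is weakened (Theorem 2).
- The growth condition cannot be weakened in the worst case, even in its logarithmic factor. For nonmonotone linear constraints we show this for a sufficiently small smoothing parameter (Theorem 4).

Several ingredients are known. The weakening of the MPEC-LICQ for atoms uses the standard normalization of multipliers, as in Hoheisel et al. (2013). Surface integrals occur in derivatives of probability functions (Uryasev 1995). Densities are known to smooth the solutions of linear programs (Berthet et al. 2020, Burtscheidt et al. 2020). Our threshold has the form of the condition for uniform consistency of a kernel density estimator (Bertrand-Retali 1978), with $\epsilon^\kappa$ as the bandwidth.

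*Organization of the paper:* Section 2 describes the method and proves its convergence. Section 3 concerns the necessity of the growth condition, and Section 4 concludes. The probabilistic part of the necessity proof is in the appendix.

*Notation used in the paper:* We write $x[i]$ for a coordinate of $x$, $M[\mathcal K]$ for a principal submatrix, $\operatorname{adj}M$ for the adjugate, and $e_i$ for a unit vector. The symbol $\nabla F$ denotes a transposed Jacobian, and $\mathcal H^d$ is $d$-dimensional Hausdorff measure. The sets $\mathcal A$ and $\mathcal C$ index the atoms and the continuous scenarios, $\Xi_\ell$ is the support of $\xi_\ell$, and $\mathcal X=\{x\mid g(x)\le0,\ h(x)=0\}$. The letter $C$ denotes positive constants that may change from line to line.

## 2. A sampled smoothing implicit programming method for lower-level wait-and-see problems.

In Subsections 2.1 and 2.3 we work with one scenario and drop the index $\ell$.

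### 2.1. Preliminaries.

DEFINITION 1 (Moré and Rheinboldt 1973) A mapping $F:\Re^m_+\to\Re^m$ is a *P₀-function* if, for any $y\ne y'$, there is an index $i$ with $y[i]\ne y'[i]$ and $(y[i]-y'[i])(F_i(y)-F_i(y'))\ge0$.

Monotone mappings are P₀-functions. An affine mapping is a P₀-function exactly when its matrix is a P₀-matrix, that is, has nonnegative principal minors. The Jacobian of a differentiable P₀-function is a P₀-matrix (Moré and Rheinboldt 1973). The following assumption is in force throughout.

**A1:** The functions $f_\ell,F_\ell,g,h$ are continuously differentiable everywhere. For $\ell\in\mathcal C$, the derivatives of $f_\ell$ and $F_\ell$ are locally Lipschitz continuous. For all $\ell$, $x$ and $\xi\in\Xi_\ell$, the mapping $F_\ell(x,\cdot,\xi)$ is a P₀-function.

Lin et al. use a regularization parameter $\epsilon$ and a smoothing parameter $\mu$, and present their analysis for $\mu=\epsilon$. We fix $r\ge1$ and put $\mu=\epsilon^r$ for $0\le\epsilon\le1$. For $\epsilon>0$, their perturbed Fischer–Burmeister equation is equivalent to

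$$y>0,\qquad w=F(x,y,\xi)+\epsilon y>0,\qquad y[i]\,w[i]=\mu^2\quad(i=1,\dots,m).\tag{2}$$

We use the variable $z=y-w$. Let $Y_\epsilon(a)=\frac12\big(a+\sqrt{a^2+4\mu^2}\big)$, applied to vectors componentwise. Then (2) says that $y=Y_\epsilon(z)$, where $z$ is a zero of

$$\Psi_\epsilon(x,z,\xi)=F(x,Y_\epsilon(z),\xi)+\epsilon Y_\epsilon(z)-\big(Y_\epsilon(z)-z\big).$$

The mapping $\Psi_0$ is the normal map of Robinson (1992). Its zeros correspond one-to-one, through $z=y-F(x,y,\xi)$, to the solutions of

$$0\le y\perp F(x,y,\xi)\ge0.\tag{3}$$

At $y=Y_\epsilon(z)$ we put

$$M=\nabla_yF^T,\qquad B=\nabla_\xi F^T,\qquad D=\operatorname{diag}\big(Y_\epsilon'(z[i])\big),\qquad J=(M+\epsilon I)D+I-D,$$

with the convention $Y_0'(0)=0$. Thus $0\le D_{ii}\le1$. If $\epsilon>0$, or if no component of $z$ vanishes, then $(J,B)$ is the Jacobian of $\Psi_\epsilon$ with respect to $(z,\xi)$. Expansion in principal minors gives

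$$\det J=\sum_{\mathcal K}\det M[\mathcal K]\prod_{i\in\mathcal K}D_{ii}\prod_{i\notin\mathcal K}(1-D_{ii}+\epsilon D_{ii})\ \ge\ \epsilon^m,\tag{4}$$

since all terms are nonnegative and the term $\mathcal K=\emptyset$ is at least $\epsilon^m$.

The next two lemmas are variants of results of Facchinei and Kanzow (1999) and of Gowda and Sznajder (1999), respectively. We prove them in the form needed here.

LEMMA 1 *For $0<\epsilon\le1$, $x\in\Re^n$ and $\xi\in\Xi$, the mapping $\Psi_\epsilon(x,\cdot,\xi)$ is a diffeomorphism of $\Re^m$.*

PROOF: By (4) it is a local diffeomorphism. By Hadamard's theorem it suffices to show that it is proper. Suppose that $\|z^k\|\to\infty$ while $\Psi_\epsilon(x,z^k,\xi)$ stays bounded. Then $y^k=Y_\epsilon(z^k)$ is unbounded, by the definition of $\Psi_\epsilon$. Along a subsequence, $y^k[i]\to\infty$ for $i$ in a nonempty set $\mathcal K$, and the other components are bounded.

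Let $\tilde y^k$ be $y^k$ with the components in $\mathcal K$ replaced by zero. By Definition 1, some $i\in\mathcal K$ satisfies $F_i(x,y^k,\xi)\ge F_i(x,\tilde y^k,\xi)$ along a further subsequence, and the right-hand side is bounded. Hence the $i$th component of $\Psi_\epsilon$, which equals $F_i+\epsilon y^k[i]-\mu^2/y^k[i]$, tends to infinity. This is a contradiction. □

So (2) has a unique solution $y(x,\xi,\epsilon)$. By the implicit function theorem, the gradient of $f(x,y(x,\xi,\epsilon),\xi)$ with respect to $x$ is continuous in $(x,\xi)$ and equals

$$G_\epsilon(x,\xi)=\nabla_xf-\nabla_xF\,J^{-T}D\,\nabla_yf.\tag{5}$$

LEMMA 2 *Let $\bar\xi\in\Xi$, and let $O\subset\Re^m$ be bounded and open. Suppose that $\Psi_0(\bar x,\cdot,\bar\xi)$ has a zero in $O$ and none on its boundary. Then, for all $(x,\xi,\epsilon)$ near $(\bar x,\bar\xi,0)$ with $\xi\in\Xi$ and $\epsilon\ge0$, the zero set of $\Psi_\epsilon(x,\cdot,\xi)$ is nonempty and contained in $O$. In particular, an isolated zero of $\Psi_0(\bar x,\cdot,\bar\xi)$ is its only zero.*

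PROOF: Let $\bar z\in O$ be a zero, and let $4\eta>0$ be the minimum of $\|\Psi_0(\bar x,\cdot,\bar\xi)\|$ on the boundary. Choose a product neighborhood of $(\bar x,\bar\xi,0)$ in which $\Psi_\epsilon(x,\cdot,\xi)$ differs from $\Psi_0(\bar x,\cdot,\bar\xi)$ by less than $\eta$ on $\bar O$.

Let $\epsilon>0$ and $\|a\|<\eta$. The function $\|\Psi_\epsilon(x,\cdot,\xi)-a\|$ exceeds $2\eta$ on the boundary and is below $2\eta$ at $\bar z$. Its minimum over $\bar O$ is therefore attained in $O$, and this minimum is zero because $J$ is nonsingular. By Lemma 1, every $z$ with $\|\Psi_\epsilon(x,z,\xi)\|<\eta$ lies in $O$. This proves the claim for $\epsilon>0$.

A zero of $\Psi_0(x,\cdot,\xi)$ satisfies the last inequality for small $\epsilon>0$, so it also lies in $O$. Such a zero exists, since the zeros for $\epsilon>0$ have an accumulation point as $\epsilon\to0$. □

### 2.2. Method.

Choose parameters $\epsilon_k\in(0,1]$, tolerances $\delta_k\ge0$ and sample sizes $T_k$. For each $\ell\in\mathcal C$, draw independent copies $\xi_\ell^1,\dots,\xi_\ell^{T_k}$ of $\xi_\ell$. Samples may be reused for different $k$. The $k$th subproblem is

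$$\text{minimize }\ \Theta_k(x)\quad\text{subject to }\ g(x)\le0,\ h(x)=0,\tag{6}$$

where

$$\Theta_k(x)=\sum_{\ell\in\mathcal A}p_\ell f_\ell(x,y_\ell(x,\epsilon_k))+\sum_{\ell\in\mathcal C}p_\ell\,\hat\theta_{\ell,k}(x),\qquad
\hat\theta_{\ell,k}(x)=\frac1{T_k}\sum_{j=1}^{T_k}f_\ell\big(x,y_\ell(x,\xi_\ell^j,\epsilon_k),\xi_\ell^j\big).$$

The method finds $x^{(k)}$ and multipliers $\lambda^k\ge0$ and $\nu^k$ such that, at $x^{(k)}$,

$$\|\nabla\Theta_k+\nabla g\,\lambda^k+\nabla h\,\nu^k\|\le\delta_k,\qquad\|\min(-g,\lambda^k)\|\le\delta_k,\qquad\|h\|\le\delta_k.\tag{7}$$

We put $\mathbf y^{(k)}=(y_\ell(x^{(k)},\epsilon_k))_{\ell\in\mathcal A}$. The densities need not be known. For $\mathcal C=\emptyset$, $r=1$ and $\delta_k=0$, this is SIP-I.

For $\ell\in\mathcal C$, define $\kappa_\ell$ by the first case that applies:

$$\kappa_\ell=\begin{cases}1&\text{if }F_\ell(x,\cdot,\xi)\text{ is monotone on }\Re^m_+\text{ for all }x\text{ and }\xi\in\Xi_\ell,\\ m-1&\text{if }F_\ell\text{ is affine in }y,\\ m&\text{otherwise.}\end{cases}$$

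For $m=1$ the first case always applies, so $\kappa_\ell\ge1$. Let $\kappa=\max_{\ell\in\mathcal C}\kappa_\ell$.

**A2:** $\epsilon_k\to0$ and $\delta_k\to0$. If $\mathcal C\neq\emptyset$, then also $T_k>k$ and

$$\frac{T_k\,\epsilon_k^{\kappa}}{\log T_k}\to\infty.\tag{8}$$

### 2.3. Limiting behavior of gradients.

Fix a continuous scenario with $\xi\in\Re^d$.

DEFINITION 2 The scenario is *regular at $x^*$* if the following hold for $x=x^*$ and every $\xi\in\Xi$:

(a) The solution set of (3) is nonempty and bounded.

(b) At each solution, the gradients with respect to $(y,\xi)$ of those functions $y[i]$ and $F_i$ that vanish there are linearly independent.

A linear dependence in (b) amounts to a vector $a\ne0$ with $B^Ta=0$, with $a[i]=0$ when $z[i]<0$, and with $(M^Ta)[i]=0$ when $z[i]>0$. Hence (b) is equivalent to the condition that

$$Me_i\ \ (z[i]>0),\quad e_i\ \ (z[i]<0)\quad\text{and the columns of }B\quad\text{span }\Re^m.\tag{9}$$

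The first two groups are the columns of $J$, at $\epsilon=0$, with $z[i]\neq0$.

Condition (b) involves one outcome at a time, and does not involve $g$, $h$ or $\nabla_xF$. It holds whenever $B$ has rank $m$, for instance when $F=\tilde F(x,y)+\xi$. It also holds in Example 1, where $d<m$. If $F$ is of class $C^{d+1}$ and $x^*$ is fixed, then (b) holds for $F+q$ for almost every $q\in\Re^m$. This follows from Sard's theorem, applied to $\Psi_0(x^*,\cdot,\cdot)$ on each sign pattern of $z$; compare Scholtes and Stöhr (2001).

Define

$$\theta_\epsilon(x)=E[f(x,y(x,\xi,\epsilon),\xi)],\qquad \Gamma(x,\epsilon)=\{(z,\xi)\in\Re^m\times\Xi\mid\Psi_\epsilon(x,z,\xi)=0\},$$

$$H=(\det J)\,\nabla_xf-\nabla_xF\,(\operatorname{adj}J)^TD\,\nabla_yf .$$

For $\epsilon>0$ we have $H=(\det J)G_\epsilon$ on $\Gamma(x,\epsilon)$. Let $\omega$ be the modulus of continuity of $\rho$.

THEOREM 1 *Suppose that A1 holds and the scenario is regular at $x^*$. Then there are an open ball $V$ centered at $x^*$ and constants $\bar\epsilon,C>0$ such that the following hold for $x\in V$ and $0<\epsilon\le\bar\epsilon$.*

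(i) *Problem (3) has a unique solution $y(x,\xi)$ for almost every $\xi\in\Xi$, and $\theta_\epsilon(x)\to\theta(x):=E[f(x,y(x,\xi),\xi)]$ as $\epsilon\to0$.*

(ii) $E\|G_\epsilon(x,\xi)\|\le C$.

(iii) *The function $\theta$ is continuously differentiable on $V$, and*

$$\|\nabla\theta_\epsilon(x)-\nabla\theta(x)\|\le C\big(\epsilon+\omega(C\epsilon)\big),\tag{10}$$

$$\nabla\theta(x)=\int_{\Gamma(x,0)}\frac{H\,\rho(\xi)}{\sqrt{\det(JJ^T+BB^T)}}\,d\mathcal H^d(z,\xi).\tag{11}$$

PROOF: We integrate over the graph $\Gamma(x,\epsilon)$ instead of over $\xi$. The factor $\det J$ from this change of variables cancels the singularity in (5).

*Step 1: coordinates on the graph.* By (a), Lemma 2 and the compactness of $\Xi$, the sets $\Gamma(x,\epsilon)$ are uniformly bounded and project onto $\Xi$ for $(x,\epsilon)$ near $(x^*,0)$. Hence $\Gamma(x^*,0)$ is compact. By continuity of $\Psi$, each of its neighborhoods contains $\Gamma(x,\epsilon)$ once $(x,\epsilon)$ is close enough to $(x^*,0)$.

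Take $(\bar z,\bar\xi)\in\Gamma(x^*,0)$, and let $\beta=\{i\mid\bar z[i]=0\}$. By (9) we can select $m$ coordinates $t$, among $z[i]$ $(i\notin\beta)$ and the components of $\xi$, such that $A=\partial\Psi/\partial t$ is nonsingular at this point. Denote the other $d$ coordinates by $s=(z_\beta,s')$.

Regard $y_\beta=Y_\epsilon(z_\beta)$ and $w_\beta=y_\beta-z_\beta$ temporarily as independent variables. Since $\bar z[i]\ne0$ for $i\notin\beta$, the mapping $\Psi$ is continuously differentiable in $(x,\epsilon,\mu,y_\beta,w_\beta,s',t)$ near the point. Solve $\Psi=0$ for $t$ by the implicit function theorem, and substitute back for $y_\beta$, $w_\beta$ and $\mu$. This gives a bounded open box $S\times Q$ around $(\bar z,\bar\xi)$ with the following properties for $(x,\epsilon)$ near $(x^*,0)$:

- For each $s\in S$, the equation $\Psi_\epsilon=0$ has exactly one solution $t=\tau(x,\epsilon,s)$ in $Q$.
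- The mapping $\tau$ is Lipschitz continuous in $(x,\epsilon,s)$. It is continuously differentiable in $s$ where $\epsilon>0$ or no component of $z_\beta$ vanishes.
- On the box, $|\det A|$ and $|z[i]|$ $(i\notin\beta)$ are bounded away from zero.

Cover $\Gamma(x^*,0)$ by finitely many such boxes $S_j\times Q_j$. Take smooth functions $\chi_j\ge0$, compactly supported in them, whose sum is $1$ near $\Gamma(x^*,0)$. Choose $V$ and $\bar\epsilon$ so that the listed properties hold, and $\sum_j\chi_j=1$ on $\Gamma(x,\epsilon)$, for all $x\in V$ and $0\le\epsilon\le\bar\epsilon$. In a given box, let $\xi(s)$ be the $\xi$-part of the point $(s,\tau(x,\epsilon,s))$.

*Step 2: proof of* (i). Let $\epsilon=0$. Each mapping $s\mapsto\xi(s)$ is Lipschitz continuous on a bounded subset of $\Re^d$. By the area formula (Evans and Gariepy 1992), the integral over $\xi$ of the number of preimages equals $\int|\det(\partial\xi/\partial s)|\,ds<\infty$. Thus, for almost every $\xi\in\Xi$, the zero set of $\Psi_0(x,\cdot,\xi)$ is finite and nonempty. By Lemma 2 it is a single point.

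For such $\xi$, the zeros of $\Psi_\epsilon(x,\cdot,\xi)$ are bounded and can accumulate only at this point as $\epsilon\to0$. Dominated convergence gives (i).

*Step 3: proof of* (ii). Let $\epsilon>0$. The mappings $(s,t)\mapsto(s,\Psi_\epsilon)$ and $(z,\xi)\mapsto(\xi,\Psi_\epsilon)$ have Jacobian determinants $\pm\det A$ and $\pm\det J$. Composing the second with the local inverse of the first gives a mapping that preserves its last $m$ coordinates. Therefore

$$\Big|\det\frac{\partial\xi}{\partial s}\Big|=\frac{\det J}{|\det A|}>0$$

on the open set of $s$ with $\rho(\xi(s))>0$. On this set $s\mapsto\xi(s)$ is injective, because $\xi$ determines $z$ by Lemma 1.

Let $R_j(x,\epsilon,s)$ be the value of $\chi_j\rho H/|\det A_j|$ at $(s,\tau_j(x,\epsilon,s))$. Changing variables in each box yields

$$\nabla\theta_\epsilon(x)=E[G_\epsilon]=\sum_j\int_{S_j}R_j(x,\epsilon,s)\,ds,\qquad E\|G_\epsilon\|=\sum_j\int_{S_j}\|R_j(x,\epsilon,s)\|\,ds.\tag{12}$$

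Since $H$ contains no inverse matrix, the $R_j$ are uniformly bounded. This proves (ii).

*Step 4: proof of* (iii). Fix $x$, a box and $s$, and compare the parameter values $\epsilon$ and $0$. The quantities $z$, $\xi$, $y$ and $D_{ii}$ $(i\notin\beta)$ change by at most $C\epsilon$. For $i\in\beta$, the number $z[i]$ is a coordinate of $s$ and does not change. By A1,

$$\|R_j(x,\epsilon,s)-R_j(x,0,s)\|\le C\Big(\epsilon+\omega(C\epsilon)+\sum_{i\in\beta}\big|Y_\epsilon'(z[i])-Y_0'(z[i])\big|\Big).$$

Moreover, $\int_{\Re}|Y_\epsilon'-Y_0'|=2\mu\le2\epsilon$. So $\nabla\theta_\epsilon(x)$ converges uniformly on $V$, at the rate in (10), to $\sum_j\int R_j(x,0,s)\,ds$. Together with (i), this shows that $\theta$ is continuously differentiable and that this sum is its gradient.

Finally, let $\epsilon=0$. For almost every $s$, no component of $z_\beta$ vanishes. At such $s$ we have $\partial\tau/\partial s=-A^{-1}A'$, where $A'$ consists of the columns of $(J,B)$ that are not in $A$. The area element of the graph is then

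$$\sqrt{\det(I+A^{-1}A'A'^TA^{-T})}\,ds=\frac{\sqrt{\det(JJ^T+BB^T)}}{|\det A|}\,ds .$$

The area formula turns the sum into (11). □

The part of (11) where $\det J>0$ is the expectation of the derivatives of the individual outcomes. The part where $\det J=0$ lies over a null set of outcomes, but it need not vanish. In Example 1 it equals $x\rho(x)$.

The sampling error depends on how large $G_\epsilon$ can be.

LEMMA 3 *In Theorem 1, $V$ and $\bar\epsilon$ can be chosen so that $\|J^{-1}\|\le C\epsilon^{-\kappa}$ on $\Gamma(x,\epsilon)$ for $x\in V$ and $0<\epsilon\le\bar\epsilon$.*

PROOF: The matrices $M$ and $\operatorname{adj}J$ are bounded on these sets. Hence (4) gives the bound with exponent $m$.

Suppose that $F$ is monotone, so that $M$ is positive semidefinite. Taking the inner product of $Ja=b$ with $Da$ gives $\epsilon\|Da\|^2\le\|Da\|\,\|b\|$. Since $(I-D)a=b-(M+\epsilon I)Da$, we obtain $\|a\|\le C\|b\|/\epsilon$.

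Suppose that $F$ is affine in $y$. If some $D_{ii}\le1/2$, the term $\mathcal K=\emptyset$ in (4) is at least $\epsilon^{m-1}/2$. Otherwise $z>0$ and

$$\det J\ge2^{-m}\epsilon^{m-1}\sum_{\mathcal K\ne\emptyset}\det M[\mathcal K].$$

It remains to bound this sum away from zero at the points of $\Gamma(x,\epsilon)$ with $z>0$, for $(x,\epsilon)$ near $(x^*,0)$. If no such bound existed, there would be a point of $\Gamma(x^*,0)$ with $z\ge0$, and hence $F=0$, at which all principal minors of $M$ vanish.

Such a matrix has a zero column. Otherwise its directed graph would contain a cycle, and the vertices of a shortest cycle would index a principal submatrix with exactly one nonzero entry in each row and column. If column $j$ is zero, then $y+ae_j$ solves (3) for every $a\ge0$. This contradicts condition (a) of Definition 2. □

LEMMA 4 *Suppose in addition that A2 holds. Then, with probability one,*

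$$\sup_{x\in V}\|\nabla\hat\theta_k(x)-\nabla\theta_{\epsilon_k}(x)\|=O\Big(\epsilon_k+\sqrt{\frac{\log T_k}{T_k\epsilon_k^\kappa}}\Big).$$

PROOF: Let $k$ be large, and write $T=T_k$ and $\epsilon=\epsilon_k$. Lemma 3 and Theorem 1(ii) give

$$\|G_\epsilon\|\le C\epsilon^{-\kappa},\qquad E\|G_\epsilon\|^2\le C\epsilon^{-\kappa}E\|G_\epsilon\|\le C\epsilon^{-\kappa}.$$

Apply Bernstein's inequality to each component. For fixed $x\in V$ and $0<\eta\le1$, this yields

$$\mathrm{Prob}\big(\|\nabla\hat\theta_k(x)-\nabla\theta_\epsilon(x)\|>\eta\big)\le2n\exp(-T\epsilon^\kappa\eta^2/C).\tag{13}$$

By Lemma 3, the zero $z$ of $\Psi_\epsilon$ is Lipschitz continuous in $x\in V$ with constant $C\epsilon^{-\kappa}$. Since $0\le Y_\epsilon''\le1/(4\mu)$, the matrices $D$ and $J$ have Lipschitz constant $C\epsilon^{-\kappa-r}$. The identity $J_1^{-1}-J_2^{-1}=J_1^{-1}(J_2-J_1)J_2^{-1}$ then shows that $G_\epsilon(\cdot,\xi)$ has Lipschitz constant $C\epsilon^{-3\kappa-r}$, uniformly in $\xi\in\Xi$.

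Take a net in $V$ of mesh $\epsilon^{3\kappa+r+1}$. The supremum over $V$ exceeds the maximum over the net by at most $C\epsilon$. By (8) we have $T\epsilon\ge1$, so the net can be chosen with at most $CT^{n(3\kappa+r+1)}$ points.

Put $\eta=K(\log T/(T\epsilon^\kappa))^{1/2}$, which tends to zero by (8). For a sufficiently large constant $K$, (13) shows that the maximum over the net exceeds $\eta$ with probability at most $CT^{-2}\le Ck^{-2}$. The Borel–Cantelli lemma completes the proof. □

### 2.4. Limiting behavior of stationary points.

Suppose that every continuous scenario is regular at $x^*$. By Theorem 1, for $x$ near $x^*$ problem (1) is equivalent to the following MPEC with continuously differentiable data, in the variables $x$ and $\mathbf y=(y_\ell)_{\ell\in\mathcal A}$:

$$
\begin{array}{ll}
\text{minimize}&\displaystyle\Theta(x,\mathbf y)=\sum_{\ell\in\mathcal A}p_\ell f_\ell(x,y_\ell)+\sum_{\ell\in\mathcal C}p_\ell\theta_\ell(x)\\
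\text{subject to}&x\in\mathcal X,\qquad 0\le y_\ell\perp F_\ell(x,y_\ell)\ge0\quad(\ell\in\mathcal A).
\end{array}\tag{14}
$$

At a feasible point $(x^*,\mathbf y^*)$ of (14), consider the system

$$
\begin{aligned}
&\alpha\nabla_x\Theta-\sum_{\ell\in\mathcal A}\nabla_xF_\ell\,u_\ell+\nabla g\,\lambda+\nabla h\,\nu=0,\qquad\lambda\ge0,\quad\lambda^Tg=0,\\
&\alpha\nabla_{y_\ell}\Theta-\nabla_yF_\ell\,u_\ell-v_\ell=0,\\
&u_\ell[i]\,F_\ell[i]=0,\qquad v_\ell[i]\,y^*_\ell[i]=0,\qquad u_\ell[i]\,v_\ell[i]\ge0\qquad(\ell\in\mathcal A,\ 1\le i\le m).
\end{aligned}\tag{15}
$$

DEFINITION 3 The point is *C-stationary* for (1) if (15) has a solution with $\alpha=1$. It is *B-stationary* if such a solution also satisfies $u_\ell[i]\ge0$ and $v_\ell[i]\ge0$ whenever $y_\ell^*[i]=F_\ell[i]=0$. An atom is *strictly complementary* if it has no such index $i$.

This is the terminology of Lin et al. The second property is now often called strong stationarity, and it excludes first-order feasible descent directions in (14).

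DEFINITION 4 The point *has no abnormal multiplier* if the only solution of (15) with $\alpha=0$ is zero.

The MPEC-LICQ for (14), which is linear independence of the gradients of all active functions $g_i$, $h_i$, $y_\ell[i]$ and $F_\ell[i]$, implies this property. Without atoms, the property is the Mangasarian–Fromovitz constraint qualification for $\mathcal X$.

THEOREM 2 *Suppose that A1 and A2 hold. With probability one, the following is true for every sequence satisfying (7). Let $(x^*,\mathbf y^*)$ be an accumulation point of $\{(x^{(k)},\mathbf y^{(k)})\}$ such that every continuous scenario is regular at $x^*$. Then $(x^*,\mathbf y^*)$ is feasible for (14). If it has no abnormal multiplier, it is a C-stationary point of (1). If, in addition, every atom is strictly complementary, it is B-stationary.*

PROOF: For each $\ell\in\mathcal C$, the points at which scenario $\ell$ is regular are covered by the balls $V$ of Lemma 3, and hence by countably many of them. With probability one, Lemma 4 holds for all these balls at once. We work on this event and pass to a subsequence converging to $(x^*,\mathbf y^*)$. By Lemma 4 and Theorem 1(iii),

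$$\nabla\hat\theta_{\ell,k}(x^{(k)})\to\nabla\theta_\ell(x^*),\qquad\ell\in\mathcal C.\tag{16}$$

Feasibility follows by taking limits in (2) and (7). Also, (7) gives $\lambda^k[i]\to0$ whenever $g_i(x^*)<0$.

For $\ell\in\mathcal A$, evaluate all quantities at the $k$th iterate and define

$$u_\ell^k=p_\ell J_\ell^{-T}D_\ell\nabla_yf_\ell,\qquad v_\ell^k=p_\ell\nabla_yf_\ell-(\nabla_yF_\ell+\epsilon_kI)u_\ell^k.\tag{17}$$

By (5) and (7),

$$\sum_{\ell\in\mathcal C}p_\ell\nabla\hat\theta_{\ell,k}+\sum_{\ell\in\mathcal A}\big(p_\ell\nabla_xf_\ell-\nabla_xF_\ell\,u_\ell^k\big)+\nabla g\,\lambda^k+\nabla h\,\nu^k\to0.\tag{18}$$

The equation $J_\ell^Tu_\ell^k=p_\ell D_\ell\nabla_yf_\ell$ can be rewritten as

$$(I-D_\ell)u_\ell^k=D_\ell v_\ell^k.\tag{19}$$

The diagonal entries of $D_\ell$ lie in $(0,1)$, so $u_\ell^k[i]v_\ell^k[i]\ge0$. The corresponding vector $z$ tends to $y_\ell^*-F_\ell(x^*,y_\ell^*)$. Hence the $i$th entry of $D_\ell$ tends to $0$ if $F_\ell(x^*,y_\ell^*)[i]>0$, and to $1$ if $y_\ell^*[i]>0$.

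Normalize the vector $(1,\lambda^k,\nu^k,u^k,v^k)$, and let $(\alpha,\lambda,\nu,u,v)$ be a limit of these unit vectors. Divide (17)–(19) by the same norm and pass to the limit, using (16). The limit vector satisfies (15). If there is no abnormal multiplier, then $\alpha>0$, and division by $\alpha$ gives C-stationarity. If every atom is strictly complementary, the additional sign conditions in Definition 3 are void. □

Theorem 4 of Lin et al. (2003) follows by taking $\mathcal C=\emptyset$, affine $F_\ell$, $r=1$ and $\delta_k=0$. At the other extreme, we obtain B-stationarity without assuming the MPEC-LICQ, nondegeneracy or strict complementarity.

COROLLARY 1 *Suppose that A1 and A2 hold, that there are no atoms, and that each $\nabla_\xi F_\ell$ has rank $m$ everywhere. Let the solution sets of (3) be nonempty and bounded for all $\ell$, $x\in\mathcal X$ and $\xi\in\Xi_\ell$. Let the Mangasarian–Fromovitz constraint qualification hold on $\mathcal X$. Then, with probability one, every accumulation point of $\{x^{(k)}\}$ is B-stationary for (1).*

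PROOF: Accumulation points lie in $\mathcal X$ by (7), and the rank assumption gives (9). Apply Theorem 2. □

The same estimates bound the stationarity residual of the true problem.

THEOREM 3 *Suppose that A1 holds, that there are no atoms, and that the densities are Lipschitz continuous. Let $T_k>k$, $\delta_k\to0$ and $\epsilon_k=(\log T_k/T_k)^{1/(\kappa+2)}$. With probability one, if $\{x^{(k)}\}$ is bounded and every scenario is regular at its accumulation points, then*

$$\|\nabla\Theta(x^{(k)})+\nabla g(x^{(k)})\lambda^k+\nabla h(x^{(k)})\nu^k\|\le\delta_k+O\Big(\Big(\frac{\log T_k}{T_k}\Big)^{1/(\kappa+2)}\Big).$$

PROOF: We have $T_k\epsilon_k^\kappa/\log T_k=\epsilon_k^{-2}$. So A2 holds, and the bounds in (10) and Lemma 4 are both $O(\epsilon_k)$. For each $\ell$, finitely many of the balls in the proof of Theorem 2 cover the compact set of accumulation points. Their union contains $x^{(k)}$ for all large $k$. The claim now follows from (7). □

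## 3. Necessity of the sample-size condition.

We give two families of problems for which (8) is necessary. Both have $n=1$, $\mathcal X=\{x\mid x-1\le0,\ -x-1\le0\}$, and a single continuous scenario with $d=1$. The density $\rho$ is Lipschitz continuous, has compact support, and equals $1/4$ on $[-3/2,3/2]$. Put $\zeta=x-\xi$ and $\gamma(a)=(\max(a-2,0))^2$. For $2\le i\le m$, let

$$
\begin{array}{llll}
\text{(P1)}&F_1=y[m]-\zeta,&F_i=1-y[i-1],&m\ge2,\\
\text{(P2)}&F_1=\gamma(y[1])-\zeta,\quad&F_i=\gamma(y[i])+1-y[i-1],\quad&m\ge1.
\end{array}
$$

Problem (P1) is linear and has $\kappa=m-1$. It is monotone when $m=2$. Problem (P2) has $\kappa=m$.

In (P1), a solution of (3) has $y[i]\le1$ for $i<m$. If $y[m]>0$, complementarity gives successively $y[m-1]=\dots=y[1]=1$ and $y[m]=\zeta$. In (P2), a positive component satisfies $\gamma(y[1])=\zeta$ or $\gamma(y[i])=y[i-1]-1$, which bounds the components one after another. Thus all solution sets are bounded.

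For $\zeta\le0$, the vector $y=0$ is a solution of both problems, and it is the only one when $\zeta<0$. For $\zeta>0$, the unique solution of (P1) is $(1,\dots,1,\zeta)$. That of (P2) is given by $y[1]=2+\sqrt\zeta$ and $y[i]=2+\sqrt{y[i-1]-1}$.

Let $\varphi_0(\zeta)$ be the component $y[\kappa]$ of these solutions, and let $\varphi_\epsilon(\zeta)$ be the same component of the solution of (2). We take the objective

$$f(x,y)=y[\kappa]+c(x),\qquad c(x)=\tfrac12x^2-E[\varphi_0(x-\xi)].$$

Then $\theta(x)=x^2/2$, and $x=0$ is the only stationary point of (1).

LEMMA 5 *Problems* (P1) *and* (P2) *satisfy A1 and are regular at every $x$. In the case of* (P1)*, assume also that $r\ge(m-1)/2$. Then, for small $\epsilon>0$ and $b=\epsilon^\kappa$, there is an interval $I_\epsilon\subset[-3\epsilon,3\epsilon]$ of length $b/2$ such that*

$$0<\varphi_\epsilon'\le\frac1b\ \text{ on }\Re,\qquad\varphi_\epsilon'\ge\frac1{18b}\ \text{ on }I_\epsilon.\tag{20}$$

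PROOF: The matrix of (P1) has determinant $1$, and its other principal minors vanish. For (P2), Definition 1 holds with the first index at which $y$ and $y'$ differ. Since $\varphi_0$ is nondecreasing, the derivative $c'(x)=x-\int\rho(x-\zeta)\,d\varphi_0(\zeta)$ is locally Lipschitz continuous. Thus A1 holds.

To verify (9), note that $B=e_1$. Suppose that $e_{i-1}$ belongs to the span. If $y[i-1]=0$, then $F_i\ge1$, and $e_i$ is one of the listed vectors. If $y[i-1]>0$, then $Me_{i-1}$ is listed, and it equals $-e_i$ plus a multiple of $e_{i-1}$. By induction, the span is $\Re^m$.

Put $U(a)=\epsilon a-\mu^2/a$. This is an increasing bijection of $(0,\infty)$ onto $\Re$, with $U'\ge\epsilon$. System (2) reads $F_i+U(y[i])=0$ for all $i$. Differentiation with respect to $\zeta$ gives

$$\frac1{\varphi_\epsilon'}=\prod_{i=1}^{\kappa}U'(y[i])+\frac1{U'(y[m])}\ \text{ in (P1)},\qquad\frac1{\varphi_\epsilon'}=\prod_{i=1}^{\kappa}(\gamma'+U')(y[i])\ \text{ in (P2)}.$$

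Both expressions are at least $b$.

Now choose $y[\kappa]\in[1/4,3/4]$, and put $y[i-1]=1+U(y[i])$ for $i=\kappa,\dots,2$. For small $\epsilon$, we have $|U|\le2\epsilon$ and $U'\le\epsilon(1+16\epsilon)$ on $[1/4,2]$. Hence $y[1],\dots,y[\kappa]$ lie in this interval, where $\gamma=\gamma'=0$, and the products above are at most $2b$.

In (P1), determine $y[m]$ from $U(y[m])=y[\kappa]-1\le-1/4$. Then $y[m]\le4\mu^2$, and so

$$1/U'(y[m])\le y[m]^2/\mu^2\le16\mu^2\le16b,$$

where we used $2r\ge\kappa$.

In both problems, the vector just constructed solves (2) for some $|\zeta|\le3\epsilon$, and $1/\varphi_\epsilon'(\zeta)\le18b$. These values of $\zeta$ form the interval $\varphi_\epsilon^{-1}([1/4,3/4])$. Its length is at least $b/2$ because $\varphi_\epsilon'\le1/b$. □

THEOREM 4 *Consider* (P1) *with $r\ge\max(1,(m-1)/2)$, or* (P2) *with any $r\ge1$. Let $\epsilon_k\to0$ and $T_k>k$.*

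(i) *If (8) holds, then, with probability one, every sequence of stationary points of the subproblems (6) converges to $0$.*

(ii) *If (8) fails, then there is a constant $\sigma>0$ such that, with probability one, infinitely many subproblems have a local minimizer in $[-3\sigma,-\sigma]$. These local minimizers accumulate at a point that is not stationary for (1).*

Part (i) follows from Theorem 2, Lemma 5 and the compactness of $\mathcal X$. Part (ii) is proved in the appendix.

## 4. Conclusions.

We have extended the stationarity theorem for SIP-I to nonlinear P₀ constraints and to distributions with regular continuous components, in which the lower-level solution may jump. The method recovers the effect of the jumps when $T\epsilon^\kappa/\log T\to\infty$.

This condition is sharp in the worst case for monotone constraints and for nonlinear P₀ constraints. For linear P₀ constraints it is sharp when $r\ge(m-1)/2$, which includes the choice $\mu=\epsilon$ for $m\le3$. We have not determined the best exponent for linear constraints with smaller $r$, and we have not treated the here-and-now model.

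## Appendix: proof of Theorem 4(ii).

We omit the index $k$ from $T_k$ and $\epsilon_k$, and put $b=\epsilon^\kappa$ and $\Lambda=Tb$. Since (8) fails, there is a constant $K\ge1$ such that $\Lambda\le K\log T$ along a subsequence. Along a further subsequence, either $\Lambda\to0$ or $\Lambda$ is bounded away from zero. All limits below are taken along this subsequence. Let $\sigma=1/(1200\sqrt K)$, and define

$$\psi(x)=E[\varphi_\epsilon'(x-\xi)],\qquad Z(x)=\frac1T\sum_{j=1}^T\varphi_\epsilon'(x-\xi^j)-\psi(x).$$

Then $\Theta_k'=\theta_\epsilon'+Z$. By Theorem 1 and compactness, $\theta_\epsilon'(x)\to x$ uniformly on $\mathcal X$. In particular, $\psi=\theta_\epsilon'-c'$ is bounded on $\mathcal X$ by a constant $C_0$. We first show that

$$\mathrm{Prob}\Big(\max_{x\in[-2\sigma,-\sigma]}Z(x)\ge3\sigma\Big)\to1.\tag{A.1}$$

*Case 1: $\Lambda\to0$.* With probability tending to one, some sample $\xi^j$ lies in $[-5\sigma/3,-4\sigma/3]$. Take $x\in\xi^j+I_\epsilon$. For small $\epsilon$, this point lies in $[-2\sigma,-\sigma]$. By (20), $Z(x)\ge1/(18\Lambda)-C_0$, which tends to infinity. This proves (A.1).

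*Case 2: $\Lambda$ is bounded away from zero.* We use the mixture argument familiar from statistical lower bounds (Tsybakov 2009). Let $N=\lceil\sigma/b\rceil$, so that $N\ge\sigma T/(K\log T)$. For $1\le i\le N$, put

$$x_i=-2\sigma+(i-1)b\in[-2\sigma,-\sigma].$$

Let $P$ be the law of $\xi$. For small $\epsilon$, the intervals $W_i=x_i-I_\epsilon$ are disjoint and have probability $q=b/8$. Put $a=(\log T/\Lambda)^{1/2}$. Then

$$a\ge K^{-1/2},\qquad a=O(\sqrt{\log T}),\qquad aq\to0.$$

For large $k$, the function $\pi_i=1+a(\mathbf 1_{W_i}-q)$ is therefore the density, with respect to $P$, of a probability law $P_i$. We have

$$E[\pi_i^2]\le1+a^2q,\qquad E[\pi_i\pi_j]=1-a^2q^2\in[0,1]\quad(i\ne j).$$

Let $\bar P=N^{-1}\sum_iP_i^{\otimes T}$. Then, under $P^{\otimes T}$,

$$E\Big[\Big(\frac{d\bar P}{dP^{\otimes T}}-1\Big)^2\Big]=\frac1{N^2}\sum_{i,j}\big(E[\pi_i\pi_j]\big)^T-1\le\frac{\exp(Ta^2q)}{N}=\frac{T^{1/8}}N\to0.$$

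Hence the total variation distance between $\bar P$ and $P^{\otimes T}$ tends to zero, and it suffices to prove (A.1) under $\bar P$.

By (20), the mean of $\varphi_\epsilon'(x_i-\xi)$ under $P_i$ is at least

$$\psi(x_i)+a\Big(\frac q{18b}-qC_0\Big)=\psi(x_i)+a\Big(\frac1{144}-qC_0\Big)\ge\psi(x_i)+\frac a{200}$$

for large $k$. Its second moment under $P_i$ is at most $(1+a)C_0/b$. Chebyshev's inequality gives

$$P_i^{\otimes T}\Big(Z(x_i)<\frac a{400}\Big)\le\frac{400^2C_0(1+a)}{a^2\Lambda}=\frac{400^2C_0(1+a)}{\log T}\to0,$$

uniformly in $i$. Since $a/400\ge3\sigma$, averaging over $i$ proves (A.1) under $\bar P$.

*Construction of the local minimizers.* On the event in (A.1), and for large $k$, there is a point $x'\in[-2\sigma,-\sigma]$ with

$$\Theta_k'(x')\ge-2\sigma-o(1)+3\sigma>0.$$

The summands of $\Theta_k$ are uniformly bounded on $\mathcal X$, by Lemma 2 and compactness. Chebyshev's inequality and Theorem 1(i) therefore show that $\Theta_k(-3\sigma)-\Theta_k(-2\sigma)\to5\sigma^2/2$ in probability. When this difference is positive, the mean-value theorem gives $x''\in(-3\sigma,-2\sigma)$ with $\Theta_k'(x'')<0$.

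When both points exist, the minimum of $\Theta_k$ over $[x'',x']$ is attained in the interior, at a local minimizer of (6). Thus the probability that (6) has a local minimizer in $[-3\sigma,-\sigma]$ tends to one along the subsequence. It follows that, with probability one, this happens for infinitely many $k$.

The interval $[-3\sigma,-\sigma]$ lies in the interior of $\mathcal X$, and $\theta'(x)=x\ne0$ on it. Hence no accumulation point of these local minimizers is stationary for (1). ∎
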